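# Strong Consistency of BIC for Mixtures of Tree Sources from Unlabeled Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the identification of a mixture of stationary ergodic sources from independent, unlabeled sequences whose lengths may be unequal and unbounded. For finite-memory sources with overlapping supports, and under a mild condition on the lengths, we prove that the Bayesian Information Criterion (BIC) eventually recovers the number of sources and all their context trees, almost surely. The estimated weights and transition probabilities converge as well. The estimator uses no posterior probabilities and no prior bound on the number of sources, the depths, the weights or the transition probabilities. For arbitrary ergodic sources, we show that their number cannot be estimated, and that when it is given, identification is possible exactly when the lengths are unbounded.**

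## I. Introduction

Let $\mathcal A$ be an alphabet of $a\ge2$ letters, and let $S_1,\dots,S_K$ be distinct stationary ergodic sources over $\mathcal A$. Write $p_k(\mathbf x)$ for the probability of the word $\mathbf x$ under $S_k$. Independently for $i=1,2,\dots$, a label $y_i$ is drawn according to positive weights $(w_1,\dots,w_K)$, and $S_{y_i}$ emits a sequence $\mathbf x_i$ of deterministic length $l_i\ge1$. The labels are hidden, so $\mathbf x_i$ has distribution

$$m_0(\mathbf x)=\sum_{k=1}^K w_k\,p_k(\mathbf x),\qquad \mathbf x\in\mathcal A^{l_i}. \tag{1}$$

The task is to recover $K$, the weights, and the context tree and parameters of each source from $\mathbf x_1,\dots,\mathbf x_N$.

For one source and one long sequence, BIC needs no prior bound on the model. This was proved by Csiszár and Shields [2] for Markov chains and by Garivier [4] for finite context trees. Infinite trees were treated in [3] and [5], and two sources with labeled samples in [6].

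The closest work is that of Abdi and Fekri [1]. Their Theorem 4 states that BIC recovers the truncated tree of each source when the counts of $\mathbf x_i$ are weighted by the true posterior probabilities of $y_i$. It takes $K$ as given and the lengths as bounded. As they point out, the posteriors depend on the unknown mixture. Their EM procedure substitutes estimates, but the theorem does not cover that substitution.

For mixtures with i.i.d. observations, Keribin [7] proved consistency of BIC under regularity assumptions and a bound on the order. Gassiat and van Handel [8] removed the bound under a local entropy condition, which they verified for location mixtures. Nguyen and Nguyen [9] weakened the regularity assumptions, but use a bounded order and a penalty larger than BIC. These results do not cover growing lengths, where the observations are not identically distributed and their sample spaces grow. Clustering methods for Markov chains [10], [11] work with a known order and require sequences long enough to be classified individually.

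This paper proves the analogue for mixtures of the theorems of [2] and [4]. Section II defines the estimator and proves the main result, Theorem 4. Section III determines what remains possible without finite memory, and Section IV examines the hypotheses through examples.

### A. Notations

Logarithms are natural, $n_N=l_1+\dots+l_N$, and $p(b|\mathbf v)=p(\mathbf vb)/p(\mathbf v)$. The letter $C$ denotes constants that depend only on $\mathcal A$ and the true mixture and may change from line to line.

## II. Mixture Characterization

A *tree* $\mathcal T$ is a finite set of words, its leaves, such that every left-infinite sequence has exactly one suffix in $\mathcal T$. The suffixes of the leaves, including the leaves and the empty word, form the set $\overline{\mathcal T}$ of *nodes*. Let $\sigma_{\mathcal T}(\mathbf x)$ be the longest suffix of $\mathbf x$ that is a node. It is a leaf unless $\mathbf x$ is itself an internal node. A *tree source* on $\mathcal T$ has a probability vector $\theta(\mathbf v,\cdot)$ at each node $\mathbf v$, and

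$$q(x_1^l)=\prod_{u=1}^l\theta\big(\sigma_{\mathcal T}(x_1^{u-1}),x_u\big). \tag{2}$$

The internal nodes describe the beginning of a sequence, which cannot be neglected when sequences are short.

Call $\mathbf v$ *unresolved* for a stationary source $p$ if $p(\cdot|\mathbf s\mathbf v)\ne p(\cdot|\mathbf v)$ for some $\mathbf s$ with $p(\mathbf s\mathbf v)>0$. Suffixes of unresolved words are unresolved. The source has *finite memory* if there are finitely many such words. Its *context tree* is then the tree having them as internal nodes. Apart from leaves of probability zero, this is the tree of [3]. On it, $p$ has the form (2) with $\theta(\mathbf v,b)=p(b|\mathbf v)$, where we take $\theta(\mathbf v,\cdot)$ uniform if $p(\mathbf v)=0$.

### A. Single Source

The following known result is used only in Section III. Here context trees may be infinite, as in [5], and $\mathcal T|_D$ denotes truncation at depth $D$.

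**Theorem 1** ([5, Thm. 2.11])**.** *For a stationary ergodic source with context tree $\mathcal T$ and any fixed $D$, the single-sequence BIC tree estimator satisfies $\widehat{\mathcal T}(x_1^l)|_D=\mathcal T|_D$ eventually almost surely as $l\to\infty$.*

### B. Mixture of Sources

In this subsection the sources have finite memory, with context trees $\mathcal T_1,\dots,\mathcal T_K$. A *structure* is a nonempty finite multiset of trees $\mathcal M=\{\mathcal U_1,\dots,\mathcal U_{K'}\}$. We write $\Theta\in\mathcal M$ for a choice of a probability vector $(\omega_k)$ and of tree sources $q_k$ on $\mathcal U_k$, with parameters $\theta_k$. Zero entries are allowed. Put $m_\Theta=\sum_k\omega_kq_k$.

With $G=\sum_k|\overline{\mathcal U}_k|$, the dimension of $\mathcal M$ is

$$d(\mathcal M)=K'-1+(a-1)G=a\sum_k|\mathcal U_k|-1. \tag{3}$$

A preorder traversal describes a structure with one bit per node, so there are at most $2^{d+1}$ structures of dimension at most $d$. Define

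$$BIC_N(\mathcal M)=-\max_{\Theta\in\mathcal M}\sum_{i=1}^N\log m_\Theta(\mathbf x_i)+\frac{d(\mathcal M)}2\log n_N. \tag{4}$$

Let $\widehat{\mathcal M}_N$ minimize (4) over **all** structures, and let $\widehat\Theta_N$ maximize the likelihood in $\widehat{\mathcal M}_N$. Unlike the criterion of [1], (4) is a function of the observations alone.

The true structure is $\mathcal M_0=\{\mathcal T_1,\dots,\mathcal T_K\}$, of dimension $d_0$. A structure *represents* $m_0$ if it contains a $\Theta$ with $m_\Theta=m_0$ on all words. Let $L_0$ be the least $L\ge1$ such that, in every structure of dimension at most $d_0$, equality of $m_\Theta$ and $m_0$ on $\mathcal A^L$ implies equality on all words.

Two sources *overlap* if, for every $l$, some word of length $l$ has positive probability under both. This is automatic if one of them has positive transition probabilities.

**Lemma 2.** *(a) $L_0\le2d_0^2$.*

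*(b) Suppose that the sources overlap pairwise, $d(\mathcal M)\le d_0$, and $\Theta\in\mathcal M$ satisfies $m_\Theta=m_0$. Then $\mathcal M=\mathcal M_0$. After relabeling, $\mathcal U_k=\mathcal T_k$, $\omega_k=w_k$, and $\theta_k(\mathbf v,b)=p_k(b|\mathbf v)$ at every node with $p_k(\mathbf v)>0$.*

*Proof.* Given in Appendix A. ■

Define the log-likelihood ratio and the squared Hellinger distances

$$\mathcal L_N(\Theta)=\sum_{i=1}^N\log\frac{m_\Theta(\mathbf x_i)}{m_0(\mathbf x_i)},\qquad h_l^2(\Theta)=\sum_{\mathbf x\in\mathcal A^l}\Big(\sqrt{m_\Theta(\mathbf x)}-\sqrt{m_0(\mathbf x)}\Big)^2,$$

and put $H_N(\Theta)=\sum_{i\le N}h_{l_i}^2(\Theta)$. By data processing, $h_l^2$ is nondecreasing in $l$.

**Lemma 3.** *For any sequence of lengths, the following holds almost surely for all large $N$, with $n=n_N$. For every structure $\mathcal M$, of dimension $d$, and every $\Theta\in\mathcal M$,*

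$$\mathcal L_N(\Theta)\le\frac d2\log n-\frac d4\log\min(d,n)+Cd+2\log n. \tag{5}$$

*If $d\le\log n$, then also*

$$\mathcal L_N(\Theta)\le-H_N(\Theta)+Cd\log n, \tag{6}$$

$$\mathcal L_N(\Theta)\le Cd^2\log\Big(\frac{\log n}d+\log\log n\Big). \tag{7}$$

*Proof.* Given in Appendix B. ■

The main new estimate is (7). It shows that a fixed overfitted structure gains only $O(\log\log n)$, whatever the lengths. It also gives $o(\log n)$ per parameter whenever $d=o(\log n)$, which reaches the range where (5) takes over. For bounded lengths one could simply compare with the unrestricted multinomial model. The difficulty lies in unbounded lengths.

**Theorem 4.** *Let the sources be stationary, ergodic and of finite memory. Let $N^+=|\{i\le N:l_i\ge L_0\}|$, and suppose that*

$$N^+/\log n_N\to\infty. \tag{8}$$

*Then the following hold almost surely.*

*(a) For all large $N$, $\widehat{\mathcal M}_N$ has least dimension among the structures representing $m_0$, and is one of them.*

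*(b) If the sources overlap pairwise, then $\widehat{\mathcal M}_N=\{\mathcal T_1,\dots,\mathcal T_K\}$ for all large $N$. After relabeling, $\widehat\omega_k\to w_k$ and $\widehat\theta_k(\mathbf v,b)\to p_k(b|\mathbf v)$ at every node with $p_k(\mathbf v)>0$.*

*Proof.* As in [2] and [4], we treat large and small structures separately. Let $d_*\le d_0$ be the least dimension of a representing structure. Such a structure has $\max\mathcal L_N\ge0$. Hence a structure $\mathcal M$ of dimension $d$ can minimize (4) only if

$$\max_{\Theta\in\mathcal M}\mathcal L_N(\Theta)\ge\frac{d-d_*}2\log n,\qquad n=n_N. \tag{9}$$

Put $\bar d=(3d_0+11)\log n/\log\log n$, and let $N$ be large.

*Case $d>\bar d$.* Since $\log\bar d\sim\log\log n$,

$$\frac d4\log\min(d,n)-Cd\ge\frac d5\log\log n>\Big(\frac{d_0}2+2\Big)\log n.$$

Thus (5) contradicts (9).

*Case $d_*<d\le\bar d$.* The function $d\mapsto d\log(d^{-1}\log n+\log\log n)$ is increasing. So (7) gives, uniformly in this range,

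$$\mathcal L_N(\Theta)\le Cd\,\bar d\log(2\log\log n)=d\cdot o(\log n).$$

The right side of (9) is at least $d\log n/(2d_*+2)$, so (9) fails.

*Case $d\le d_*$, with $\mathcal M$ not representing $m_0$.* There are finitely many such structures, each with a compact parameter set. On them, $h_{L_0}^2$ is continuous and, by the definition of $L_0$, positive. It is therefore at least some $\eta>0$. By (6), $\mathcal L_N\le-\eta N^++C\log n$, and (8) contradicts (9).

This proves (a). Under overlap, Lemma 2(b) shows that $\mathcal M_0$ is the only remaining structure. Since $\mathcal L_N(\widehat\Theta_N)\ge0$, (6) gives

$$h_{L_0}^2(\widehat\Theta_N)\le C\log n_N/N^+\to0.$$

Every limit point $\Theta$ of $\widehat\Theta_N$ therefore satisfies $m_\Theta=m_0$, and Lemma 2(b) completes the proof. ■

## III. Sources of Unbounded Memory

No estimator can achieve Theorem 4(b) for all ergodic sources. The next theorem describes what can be achieved. Parts (a) and (c) adapt Ryabko's results on clustering and discrimination [18], [19] to the present sampling model.

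**Theorem 5.** *Fix the lengths, and let the sources range over all stationary ergodic sources.*

*(a) Suppose that $\sup_il_i=\infty$ and $K$ is known. There is an estimator, using no posterior probabilities, that almost surely and up to relabeling recovers every $\mathcal T_k|_D$ eventually, for each $D$. Its estimates converge to $w_k$, and to $p_k(b|\mathbf v)$ whenever $p_k(\mathbf v)>0$.*

*(b) If $\sup_il_i<\infty$, no estimator consistently recovers $\mathcal T_1|_1$, even when $K=1$.*

*(c) Whatever the lengths, no estimator of $K$ is consistent in probability, even when $K\in\{1,2\}$.*

*Proof.* Given in Appendix C. ■

When $K=1$ the posteriors are trivially known. Part (b) therefore shows that the hypothesis $l_i>D$ in [1, Thm. 4] is not sufficient as stated. With bounded lengths, one needs a condition relating them to the sources, such as (8).

## IV. Examples

*Admissible lengths.* Condition (8) holds for every constant length $l\ge L_0$. It holds for every finite-memory mixture at once if $l_i\to\infty$, however slowly, and $\log l_i=o(i)$. It also allows all but a vanishing fraction of the observations to be single letters.

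*Too few long sequences.* If all $l_i<L_0$, then by definition a different mixture of tree sources, with no more parameters, gives the data the same law.

The logarithm in (8) is also of the right order. Suppose that $m_0$ is not memoryless, $l_i\in\{1,L_0\}$, and $N^+=o(\log n_N)$. Fit one memoryless source to the one-letter observations. No mixture gives those observations a larger likelihood, and almost surely this source loses only $O(N^+)$ in log-likelihood on the others. BIC eventually prefers it to $\mathcal M_0$.

*Disjoint supports.* Let $\mathcal A=\{0,1,2,3\}$, and take ergodic first-order chains on $\{0,1\}$ and on $\{2,3\}$, neither of them memoryless. Then $d_0=31$, but the mixture is a single tree source of dimension $15$. By Theorem 4(a), BIC eventually rejects $\mathcal M_0$. So overlap cannot simply be omitted from part (b).

## V. Conclusion

Unrestricted BIC identifies a mixture of overlapping finite-memory sources from the observations alone, for bounded, growing or irregular lengths satisfying (8). Without finite memory, the number of sources cannot be estimated. The result concerns the global minimizer of (4), and we make no claim that EM finds it. We have not tried to optimize the bound on $L_0$.

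## Appendix A: Proof of Lemma 2

(a) We use the classical equivalence argument for probabilistic automata [21]. For a tree $\mathcal U$, let $F$ be the set of prefixes of its nodes, so $|F|\le|\overline{\mathcal U}|^2$. Let $s(\mathbf x)$ be the longest suffix of $\mathbf x$ in $F$. Then $s(\mathbf x)$ determines $\sigma_{\mathcal U}(\mathbf x)$, and $s(\mathbf xb)=s(s(\mathbf x)b)$. A tree source on $\mathcal U$ is thus generated by an automaton with state set $F$.

A mixture of dimension $d\le d_0$ needs at most $G^2\le d_0^2$ states. Hence

$$m_\Theta(x_1^l)-m_0(x_1^l)=\alpha B_{x_1}\cdots B_{x_l}\mathbf 1$$

for a row vector $\alpha$ and square matrices $B_b$ of size at most $2d_0^2$. The span of the vectors $\alpha B_{x_1}\cdots B_{x_u}$ with $u\le l$ grows strictly with $l$ until it becomes invariant under all $B_b$. It is therefore constant from $l=2d_0^2$ on. Equality on $\mathcal A^{2d_0^2}$ gives equality on shorter words by marginalization, and hence on all words.

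(b) Let $E_j$ be the set of infinite sequences whose word frequencies converge to $p_j$. These sets are disjoint, and $p_j(E_j)=1$.

Choose $D\ge1$ at least as large as every depth in $\mathcal M$. After time $D$, each $q_k$ is a Markov chain on $\mathcal A^D$. It almost surely enters a closed irreducible class, and its word frequencies converge to the stationary source of that class. Thus $q_k(E_j)>0$ implies that $p_j$ is the source of one of these classes. Distinct classes share no word of length $D$. By overlap, each $q_k$ therefore gives positive mass to at most one $E_j$.

Since $m_0(E_j)=w_j>0$, we can relabel so that $\omega_jq_j(E_j)>0$ for $j=1,\dots,K$. If $\mathbf x$ ends in a leaf $\mathbf v$ of $\mathcal U_j$ and $p_j(\mathbf x)>0$, then $p_j(\cdot|\mathbf x)=\theta_j(\mathbf v,\cdot)$. For words shorter than $D$, this follows by averaging over left extensions. So no leaf of $\mathcal U_j$ is unresolved for $p_j$, and $\overline{\mathcal T}_j\subseteq\overline{\mathcal U}_j$. Now (3) and $d(\mathcal M)\le d_0$ force $K'=K$ and $\mathcal U_j=\mathcal T_j$.

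Finally, $\omega_jq_j\le m_0$ is concentrated on $\bigcup_kE_k$, hence on $E_j$. Restricting $m_\Theta=m_0$ to $E_j$ gives $\omega_jq_j=w_jp_j$. The claim follows because $\theta_j(\mathbf v,b)=q_j(\mathbf vb)/q_j(\mathbf v)$ at nodes of positive probability. ■

## Appendix B: Proof of Lemma 3

### A. The coding bound (5)

We apply Krichevsky–Trofimov coding to the labeled data, as is done for hidden Markov models in [12]. For a string of length $c$ over $k$ letters, the ratio of its maximum i.i.d. likelihood to its Dirichlet$(\frac12,\dots,\frac12)$ average likelihood is at most [22]

$$\prod_{u=0}^{c-1}\frac{u+k/2}{u+1/2}\le k(1+c)^{(k-1)/2}.$$

The last inequality uses $1/(u+\frac12)\le\log(1+1/u)$ for $u\ge1$.

Let $Q_{\mathcal M}$ be the average of $\prod_im_\Theta(\mathbf x_i)$ under independent priors of this kind on the weights and at all $G$ nodes. Expand the product as a sum over labelings. For each labeling, the numbers of letters emitted at the nodes add up to $n$. Apply the bound above to each term, use concavity of the logarithm, and sum. This gives

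$$\prod_{i\le N}m_\Theta(\mathbf x_i)\le K'a^G(2n)^{(K'-1)/2}(1+n/G)^{(a-1)G/2}\,Q_{\mathcal M}.$$

By (3), $(a-1)G\ge d/2$ and $G\ge d/a$. The latter gives $1+n/G\le(1+a)n/\min(d,n)$. So the logarithm of the factor multiplying $Q_{\mathcal M}$ is at most $\frac d2\log n-\frac d4\log\min(d,n)+Cd$.

By Markov's inequality, the event $Q_{\mathcal M}>4^dn^2\prod_im_0(\mathbf x_i)$ has probability at most $4^{-d}N^{-2}$. This is summable over $\mathcal M$ and $N$, so the Borel–Cantelli lemma gives (5).

### B. A bound for polynomial families

The proof of (7) rests on the next lemma. Its proof combines three known tools: maximum-volume bases, or barycentric spanners [15]; averaging a likelihood ratio with $1$ [14]; and Warren's theorem [16]. We use the last in the following form [17]: $M\ge\kappa$ real polynomials of degree at most $\Delta$ in $\kappa$ variables realize at most $(8e\Delta M/\kappa)^\kappa$ sign vectors in $\{-,0,+\}^M$.

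**Lemma 6.** *Let $n\ge3$ and $\kappa,\Delta,s,t\ge1$. Let $X_1,\dots,X_{N_*}$ be independent with values in a finite set, where $N_*\le n$. Let $\Xi_1\supseteq\dots\supseteq\Xi_{N_*}$ be subsets of $\mathbb Z^\kappa\cap[-n^5,n^5]^\kappa$. For each $x$, let $R_\xi(x)$ be a polynomial in $\xi$ of degree at most $\Delta$, positive on $\Xi_1$. Suppose that*

$$\mathbb E R_\xi(X_i)\le1+\frac1n\quad(\xi\in\Xi_1,\ i\le N_*),\qquad\prod_{i\le N}\mathbb E\frac2{1+R_\xi(X_i)}\le e^s\quad(\xi\in\Xi_N,\ N\le N_*).$$

*Put $J=\binom{\kappa+\Delta}{\kappa}$. With probability at least $1-2e^{-t}$, for all $N\le N_*$ and $\xi\in\Xi_N$,*

$$\sum_{i\le N}\log R_\xi(X_i)\le2t+C\kappa\log\big(J(s+t+\log n)\big),$$

*where $C$ is an absolute constant.*

*Proof.* Let $\phi(\xi)\in\mathbb Z^J$ list the monomials of degree at most $\Delta$. For nonempty $\Xi_N$, let $k_N$ be the rank of $\phi(\Xi_N)$. Let $V_N$ be the largest $k_N$-dimensional volume of a parallelotope spanned by $k_N$ of its vectors. Gram determinants of integer vectors are integers, so $1\le V_N\le(Jn^{5\Delta})^J$. Group the indices $N$ by the pair $(k_N,\lfloor\log_2V_N\rfloor)$. Since $\Delta\le J$, there are at most $CJ^3\log n$ groups.

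In a group with largest index $N'$, choose $\xi_1,\dots,\xi_k\in\Xi_{N'}$ attaining $V_{N'}$, and write $R_j=R_{\xi_j}$. For every $N$ in the group, these points lie in $\Xi_N$ and their images span $\phi(\Xi_N)$. By Cramer's rule, each $\xi\in\Xi_N$ satisfies

$$\phi(\xi)=\sum_j\alpha_j(\xi)\phi(\xi_j),\qquad|\alpha_j(\xi)|\le V_N/V_{N'}\le2.$$

Each $\alpha_j$ is a linear function of $\phi(\xi)$, hence a polynomial of degree at most $\Delta$. The constant monomial gives $\sum_j\alpha_j=1$. Also $R_\xi=\sum_j\alpha_jR_j$.

Put $\beta=s+t+\log(nJ)$ and $\varepsilon=1/(2J\beta)$. Round the coefficients upward to $\alpha_j^+=\varepsilon(\lfloor\alpha_j/\varepsilon\rfloor+1)$, and let $\gamma_j=\alpha_j^+-\alpha_j\in(0,\varepsilon]$. Define

$$Q_\xi=1+\frac12\sum_j\alpha_j^+(R_j-1)=\frac12R_\xi+\sum_j\gamma_j\frac{1+R_j}2+\Big(\frac12-\sum_j\gamma_j\Big). \tag{10}$$

This is a convex combination of $R_\xi$, the functions $(1+R_j)/2$, and $1$. Hence $Q_\xi>0$ and $\mathbb EQ_\xi(X_i)\le1+1/n$.

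By Markov's inequality and a union bound over at most $nJ$ pairs $(N,j)$, with probability at least $1-e^{-t}$,

$$\sum_{i\le N}\log\frac{1+R_j(X_i)}2\ge-\beta$$

for every $N$ and every basis element of its group. On this event, concavity in (10) gives

$$\sum_{i\le N}\log R_\xi(X_i)\le2\sum_{i\le N}\log Q_\xi(X_i)+1. \tag{11}$$

Within a group, $Q_\xi$ is determined by the signs of the polynomials $\alpha_j-u\varepsilon$, for integers $|u|\le2/\varepsilon+1$. There are at most $11J^2\beta$ of these. By Warren's theorem, the total number $Z$ of functions $Q_\xi$, over all groups, is at most $CJ^3(\log n)(CJ^3\beta)^\kappa$.

These functions are nonrandom. For each of them, $\prod_{i\le N}\big(Q_\xi(X_i)/(1+1/n)\big)$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-e^{-t}$ we have $\sum_{i\le N}\log Q_\xi(X_i)\le1+t+\log Z$ for all of them and all $N$. Substituting in (11) proves the lemma. ■

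### C. The bounds (6) and (7)

Now let $n=2^r$ be large, and let $N_*$ be the largest $N$ with $n_N\le n$. We show that, with probability at least $1-C/r^2$, (6) and (7) hold with this $n$ for all $N\le N_*$ and all structures with $d\le\log n$. There are at most $2n$ such structures. The lemma then follows from Borel–Cantelli by taking the least power of two that is at least $n_N$. All words below have length at most $n$.

*Step 1: Discretization and proof of (6).* Suppose that

$$m_{\Theta'}\ge(1-2n^{-3})\,m_\Theta \tag{12}$$

on all words. Then $\mathcal L_N(\Theta)\le\mathcal L_N(\Theta')+1$. The two laws are at Hellinger distance $O(n^{-3/2})$ at each length, so also $|H_N(\Theta)-H_N(\Theta')|\le1$.

Call $\Theta$ *regular* if all its coordinates $\omega_k$ and $\theta_k(\mathbf v,b)$ are at least $n^{-5}$. Mixing every probability vector in $\Theta$ with the uniform vector, with weight $n^{-4}$, produces a regular $\Theta'$ satisfying (12). So it suffices to treat regular $\Theta$.

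The number of coordinates is $\kappa=K'+aG$, and $d\le\kappa\le3d$. Replace each coordinate $\vartheta$ by $\lceil n^4\log\vartheta\rceil$ to obtain $\xi(\Theta)\in\mathbb Z^\kappa\cap[-n^5,n^5]^\kappa$. Two regular parameters with the same $\xi$ satisfy (12). For fixed $\Theta$,

$$\mathbb E\,e^{\mathcal L_N/2}=\prod_{i\le N}(1-h_{l_i}^2/2)\le e^{-H_N/2},$$

so $\Pr\{\mathcal L_N+H_N\ge t\}\le e^{-t/2}$. Take $t=Cd\log n$. A union bound over $N$, the structures, and one representative of each of the at most $(3n^5)^{3d}$ values of $\xi$ proves (6), with failure probability at most $1/n$.

*Step 2: Typical words.* Fix a structure. Let $\mathcal W$ be the tree whose nodes are those of all the $\mathcal U_k$ and all the $\mathcal T_j$. Every true or candidate source is a tree source on $\mathcal W$, where the node $\mathbf v$ inherits the vector at $\sigma_{\mathcal T_j}(\mathbf v)$ or $\sigma_{\mathcal U_k}(\mathbf v)$. Denote these vectors by $\pi_j(\mathbf v,\cdot)$ and $\theta_k(\mathbf v,\cdot)$. The values $\pi_j(\mathbf v,b)$ lie in a finite set $\Pi$ that does not depend on the structure. The number $\nu$ of pairs $(\mathbf v,b)$ is at most $Cd$.

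For a word $\mathbf x$, let $c(\mathbf v,b)$ count the positions $u$ with $\sigma_{\mathcal W}(x_1^{u-1})=\mathbf v$ and $x_u=b$. Put $c(\mathbf v)=\sum_bc(\mathbf v,b)$. Sums below run over pairs with $c(\mathbf v)>0$. Define

$$z_j(\mathbf v,b)=c(\mathbf v,b)-c(\mathbf v)\pi_j(\mathbf v,b),\qquad\chi_j(\mathbf x)=\sum\frac{z_j(\mathbf v,b)^2}{c(\mathbf v)}.$$

For any fixed real array $\rho$, Hoeffding's lemma applied at each position gives

$$\mathbb E_{p_j}\exp\sum\Big(\rho(\mathbf v,b)z_j(\mathbf v,b)-\tfrac12c(\mathbf v)\rho(\mathbf v,b)^2\Big)\le1.$$

Restrict the entries of $\rho$ to $\{0,\pm1,\pm\frac12,\dots,\pm2^{-r}\}$. If $|z_j(\mathbf v,b)|\ge1$, one of these values lies between $z_j/(2c(\mathbf v))$ and $z_j/c(\mathbf v)$. It makes the summand at least $\frac38z_j^2/c(\mathbf v)$. Otherwise take $0$, and note that $z_j^2/c(\mathbf v)\le1$. So some array makes the sum at least $\frac38(\chi_j-\nu)$. At every length,

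$$p_j\{\chi_j>\tau\}\le(2r+3)^\nu e^{-3(\tau-\nu)/8}\le n^{-4},\qquad\tau=C(\log n+d\log\log n). \tag{13}$$

Call $\mathbf x$ *typical* if $p_j(\mathbf x)>0$ and $\chi_j(\mathbf x)\le\tau$ for some $j$, and fix one such $j=j(\mathbf x)$. Each observation is atypical with probability at most $n^{-4}$. With probability at least $1-2n^{-2}$, all $N_*$ observations are typical for all the structures considered.

*Step 3: A partition of the parameters.* For $\pi\in\Pi$ and $n^{-5}\le\vartheta\le1$, set

$$\psi_\pi(\vartheta)=\frac\vartheta\pi-1-\log\frac\vartheta\pi\quad(\pi>0),\qquad\psi_0(\vartheta)=\vartheta.$$

These values lie in $[0,n]$. Fix a typical $\mathbf x$, let $j=j(\mathbf x)$, and fix a component $k$. Abbreviate $\pi=\pi_j(\mathbf v,b)$, $z=z_j(\mathbf v,b)$ and $\psi=\psi_\pi(\theta_k(\mathbf v,b))$. When $\pi>0$, let $\delta=\theta_k(\mathbf v,b)/\pi-1$. Put

$$\lambda_k=\log\frac{q_k(\mathbf x)}{p_j(\mathbf x)},\qquad\Psi_k=\sum_{\pi>0}c(\mathbf v,b)\psi+\sum_{\pi=0}c(\mathbf v)\psi.$$

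We have $\lambda_k=\sum_{\pi>0}c(\mathbf v,b)(\delta-\psi)$. At each node, $\sum_{b:\pi>0}\pi\delta=-\sum_{b:\pi=0}\psi$. Therefore

$$\lambda_k+\Psi_k=\sum_{\pi>0}z\delta.$$

Since $\delta$ is bounded, $\delta^2\le C\psi$. Expanding $z^2$ shows that $c(\mathbf v)\pi\le2c(\mathbf v,b)+z^2/(c(\mathbf v)\pi)$. Together these give $\sum_{\pi>0}c(\mathbf v)\delta^2\le C(\Psi_k+\tau)$. By Cauchy–Schwarz,

$$|\lambda_k+\Psi_k|\le\sqrt{C\tau(\Psi_k+\tau)}\le\tfrac12\Psi_k+C\tau. \tag{14}$$

Place two regular parameters in the same *box* if the integers $\lfloor\log_2(\psi_\pi(\vartheta)+1/n)\rfloor$ agree for every coordinate $\vartheta$ and every $\pi\in\Pi$. There are at most $(2r+2)^{|\Pi|\kappa}\le e^{Cd\log\log n}$ boxes. For $\Theta,\Theta'$ in one box we have $\psi'\le2\psi+1/n$, and hence $\Psi_k'\le2\Psi_k+a$.

Given a box and a typical $\mathbf x$, call $k$ *active* if $\lambda_k>-2\log n$ at some point of the box. At that point, (14) gives $\Psi_k\le C\tau$. A bound of the same form then holds throughout the box, and (14) yields

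$$|\lambda_k|\le C\tau\quad\text{throughout the box, for active }k. \tag{15}$$

For inactive $k$, we have $e^{\lambda_k}\le n^{-2}$ throughout the box.

*Step 4: Polynomial approximation.* Fix a box. In $\log\omega_k+\lambda_k$, replace the logarithm of each coordinate by $n^{-4}$ times its entry in $\xi(\Theta)$. This gives an affine function $e_k(\xi)$, depending on $\mathbf x$, with

$$0\le e_k(\xi(\Theta))-\log\omega_k-\lambda_k\le2n^{-3}.$$

By (15), $|e_k|\le B$ on the box for active $k$, where $B=C\tau\ge\log n$.

Let $\Delta=\lceil e^2B\rceil$. On $[-B,B]$, the Taylor polynomial of degree $\Delta$ of the exponential has error at most $e^BB^{\Delta+1}/(\Delta+1)!\le e^{B-\Delta}\le n^{-2}$. Adding $n^{-2}$ gives a polynomial $P$ with $e^u\le P(u)\le e^u+2n^{-2}$ on that interval. Define $R_\xi(\mathbf x)=1$ for atypical $\mathbf x$. For typical $\mathbf x$, define

$$R_\xi(\mathbf x)=\frac{p_{j(\mathbf x)}(\mathbf x)}{m_0(\mathbf x)}\Big(\sum_{k\text{ active}}P(e_k(\xi))+\sum_{k\text{ inactive}}n^{-2}\Big).$$

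This is a polynomial in $\xi$ of degree at most $\Delta$.

Let $\Theta$ lie in the box, $\xi=\xi(\Theta)$ and $f=m_\Theta/m_0$. Since $p_j/m_0\le1/w_j$, on typical words

$$f\le R_\xi\le e^{2n^{-3}}f+Cdn^{-2}. \tag{16}$$

With (13), this gives $\mathbb ER_\xi(\mathbf x_i)\le1+1/n$. Next,

$$\frac2{1+f}=1+\frac{1-f}2+\frac{(1-f)^2}{2(1+f)}\le1+\frac{1-f}2+(1-\sqrt f)^2.$$

At length $l_i$, we have $\mathbb E(1-f)=m_\Theta\{m_0=0\}\ge0$ and $h_{l_i}^2=\mathbb E(1-\sqrt f)^2+\mathbb E(1-f)$. Hence

$$\prod_{i\le N}\mathbb E\frac2{1+R_\xi(\mathbf x_i)}\le\prod_{i\le N}(1+h_{l_i}^2+n^{-4})\le e^{H_N(\Theta)+1}. \tag{17}$$

*Step 5: Proof of (7).* We may assume $\mathcal L_N(\Theta)\ge0$. By (6), $H_N(\Theta)\le s-1$ with $s=Cd\log n$. In each box, apply Lemma 6 to the nested, nonrandom sets

$$\Xi_N=\{\xi(\Theta):\Theta\text{ in the box},\ H_N(\Theta)\le s-1\}.$$

Step 4 verifies its hypotheses. Take $t=Cd\log\log n$, with $C$ so large that the probabilities $2e^{-t}$, summed over all boxes and all structures of dimension $d$, total at most $2^{-d}r^{-2}$. Outside these events and those of Steps 1 and 2, (16) gives

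$$\mathcal L_N(\Theta)\le Cd\,(\log J+\log\log n).$$

Since $\Delta\le C\tau$ and $d\le\kappa\le3d$,

$$\log J\le\kappa\log\big(e(1+\Delta/\kappa)\big)\le Cd\log\Big(\frac{\log n}d+\log\log n\Big).$$

The last expression also bounds $\log\log n$, because $(1+d^{-1}\log n)^d\ge\log n$. This proves (7). ■

## Appendix C: Proof of Theorem 5

(a) Keep only the observations that are longer than all earlier ones, and renumber them $1,\dots,U$. Their lengths tend to infinity, and $U\to\infty$ with $N$. Let $f_u$ be the array of word frequencies of the $u$th observation, and let $\widehat{\mathcal T}_u$ be its single-sequence BIC tree. Enumerate the words as $\mathbf v_1,\mathbf v_2,\dots$, and put $\varrho(f,g)=\sum_s2^{-s}|f(\mathbf v_s)-g(\mathbf v_s)|$.

The variables

$$\varrho(f_u,p_{y_u})+\mathbf 1\{\widehat{\mathcal T}_u|_D\ne\mathcal T_{y_u}|_D\}$$

are independent and bounded. Their means tend to zero by the ergodic theorem and Theorem 1. By the strong law, their averages tend to zero almost surely, for every $D$. The label frequencies tend to the $w_k$.

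Choose centers $g_1,\dots,g_K$ among the $f_u$ to minimize $\sum_u\min_k\varrho(f_u,g_k)$. Taking the array nearest to each $p_k$ shows that the minimum is at most $2\sum_u\varrho(f_u,p_{y_u})=o(U)$. By the triangle inequality and $w_k>0$, every $p_k$ is within $o(1)$ of a center. The $p_k$ are distinct, so after relabeling $g_k\to p_k$.

Assigning each observation to its nearest center therefore makes $o(U)$ errors. The cluster proportions, the ratios $g_k(\mathbf vb)/g_k(\mathbf v)$, and the most frequent value of $\widehat{\mathcal T}_u|_D$ in each cluster are the required estimates.

(b) Let $l=\sup_il_i$. Consider the source in which $X_u=X_{u-l}$ with probability $2/3$, and otherwise $X_u$ is uniform over the other letters. Its transition probabilities are positive, so it is ergodic. Its stationary law on $\mathcal A^l$ is uniform. It therefore gives the observations the same law as the uniform memoryless source, although the two trees differ at depth one.

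(c) We use a category argument, in the spirit of [20]. The stationary laws form a compact convex metrizable space in which the ergodic laws are a dense $G_\delta$ set [23]. For any estimator, $\varphi_N(m)=\Pr_m\{\widehat K_N=1\}$ is continuous in $m$.

If the estimator is consistent for $K=1$, the closed sets $\bigcap_{N\ge M}\{\varphi_N\ge\frac12\}$, $M\ge1$, cover the ergodic laws. By Baire's theorem, one of them contains a nonempty convex open set. That set contains two distinct ergodic laws, and hence their equal-weight mixture. For this mixture, $\Pr\{\widehat K_N=2\}\le\frac12$ for all large $N$. ■

## References

[1] A. Abdi and F. Fekri, "Source identification and compression of mixture data from finite observations," *Proc. IEEE Information Theory Workshop*, 2015.

[2] I. Csiszár and P. C. Shields, "The consistency of the BIC Markov order estimator," *Ann. Statist.*, vol. 28, 2000.

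[3] I. Csiszár and Z. Talata, "Context tree estimation for not necessarily finite memory processes, via BIC and MDL," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[4] A. Garivier, "Consistency of the unlimited BIC context tree estimator," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[5] Z. Talata and T. Duncan, "BIC context tree estimation for stationary ergodic processes," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[6] A. Galves, A. Garivier, and E. Gassiat, "Joint estimation of intersecting context tree models," *Scand. J. Statist.*, vol. 40, 2013.

[7] C. Keribin, "Consistent estimation of the order of mixture models," *Sankhyā A*, vol. 62, 2000.

[8] E. Gassiat and R. van Handel, "Consistent order estimation and minimal penalties," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[9] H. D. Nguyen and T. Nguyen, "Modifications of the BIC for order selection in finite mixture models," arXiv:2506.20124.

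[10] C. Kausik, K. Tan, and A. Tewari, "Learning mixtures of Markov chains and MDPs," *Proc. ICML*, 2023.

[11] J. Lee, Y. Jedra, A. Proutière, and S.-Y. Yun, "Near-optimal clustering in mixture of Markov chains," arXiv:2506.01324.

[12] E. Gassiat and S. Boucheron, "Optimal error exponents in hidden Markov models order estimation," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[13] S. Ghosal and A. W. van der Vaart, "Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities," *Ann. Statist.*, vol. 29, 2001. (An earlier use, for mixtures, of Taylor approximations of logarithmic degree like that in Appendix B, Step 4.)

[14] S. van de Geer, *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

[15] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, 2008.

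[16] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

[17] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, 1995.

[18] D. Ryabko, "Clustering processes," *Proc. ICML*, 2010.

[19] D. Ryabko, "Discrimination between B-processes is impossible," *J. Theoret. Probab.*, vol. 23, 2010.

[20] A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Ann. Statist.*, vol. 22, 1994.

[21] A. Paz, *Introduction to Probabilistic Automata*. Academic Press, 1971.

[22] L. D. Davisson, R. J. McEliece, M. B. Pursley, and M. S. Wallace, "Efficient universal noiseless source codes," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[23] K. R. Parthasarathy, "On the category of ergodic measures," *Illinois J. Math.*, vol. 5, 1961.
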